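# Sharp Mixing Thresholds for the Lancaster Interaction Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lancaster test for three-variable interaction in a stationary process rests on two facts: empirical centring of the kernels can be replaced by population centring, and a wild bootstrap reproduces the null distribution. Rubenstein, Chwialkowski and Gretton obtained both under the mixing rate $\beta(m)=o(m^{-6})$. We determine the exact rate needed for each. The first holds when the strong mixing coefficients are $o(m^{-1/2})$, and the second when they are $o(m^{-1})$. Each can fail, even under $\beta$-mixing, at every monotone rate that is not of the stated order. Both thresholds allow non-summable coefficients, and the statistic may diverge under the null hypothesis while the bootstrap still gives the correct level. A bandwidth of order $\sqrt n$ works for the whole class $o(m^{-1})$, and no smaller order does.

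## 1 INTRODUCTION

The Lancaster interaction detects dependence among three variables that may be invisible in every pair. Sejdinovic et al. (2013) built a kernel test from it for i.i.d. data. Rubenstein, Chwialkowski and Gretton (2016), hereafter RCG, extended the test to time series using the dependent wild bootstrap (Shao, 2010; Leucht and Neumann, 2013; Chwialkowski et al., 2014). Their main theorem reduces the statistic to a degenerate $V$-statistic with population centred kernels. It assumes bounded Lipschitz kernels and $\beta(m)=o(m^{-6})$, and its proof uses the Hilbert space central limit theorem of Dehling et al. (2015).

Substituting the sharper central limit theorem of Merlevède et al. (1997) weakens the assumption to $\sum_m\alpha(m)<\infty$. The later work on kernel tests known to us stays within the summable range. Diz-Castro et al. (2026) study the Hilbert–Schmidt Independence Criterion (HSIC) and its wild bootstrap for near epoch dependent functionals of a process with $\sum_m\beta(m)^{\delta/(2+\delta)}<\infty$. The self-normalised tests of Ghoshal and Shao (2026) rely on an invariance principle, verified under $\sum_m\alpha(m)^{\delta/(2+\delta)}<\infty$.

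In this paper we go below summability and find where each part of the theory ends. The reduction to population centring holds under $\alpha(m)=o(m^{-1/2})$. The bootstrap, computed from empirically centred kernels as it is in practice, is valid under $\alpha(m)=o(m^{-1})$. Counterexamples show that neither rate can be weakened. No continuity of the kernels is needed.

The closest probabilistic antecedent is the theorem of Merlevède and Peligrad (2000). It gives asymptotic normality of suitably renormalised sums of bounded real variables under $\alpha(m)=o(m^{-1})$ and a variance lower bound; Merlevède (2003) gives a Hilbert space counterpart. For the test we need an approximation that does not presuppose a limiting covariance operator, and that is accurate on the scale of the fluctuations of the squared norm, which can be much smaller than its mean. The bootstrap must then be shown to attain the same accuracy. We obtain both by combining Bernstein's blocking and Lindeberg's replacement method with a stopping argument. Our counterexamples use rare long excursions, a standard device in this subject (Bradley, 1989, 2025); for a Hilbert space counterexample to the central limit theorem see Giraudo and Volný (2014).

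**OUTLINE:** Section 2 describes the statistic and states the main results. Section 3 treats the bootstrap, and Section 4 constructs the counterexamples. Section 5 discusses the scope of the results. The main proofs are in Section 6 and the remaining ones are in the Supplementary material.

## 2 LANCASTER INTERACTION TEST

### 2.1 KERNEL NOTATION

Let $S_t=(X_t,Y_t,Z_t)$, $t\in\mathbb Z$, be strictly stationary. The kernels $k_X,k_Y,k_Z$ are measurable, are bounded by $1$, and have separable reproducing kernel Hilbert spaces. Write $P_nu=n^{-1}\sum_{t=1}^nu_t$. The population centred and empirically centred features of $X$ are
$$x_t=k_X(X_t,\cdot)-\mu_X,\qquad \tilde x_t=x_t-P_nx,$$
where $\mu_X=\mathbb Ek_X(X_0,\cdot)$. The features of $Y$ and $Z$ are defined in the same way.

Juxtaposition denotes the tensor product, with factors arranged in the order $X,Y,Z$. We put $C_{XY}=\mathbb Ex_0y_0$ and $\hat C_{XY}=P_n\tilde x\tilde y$, and likewise for the other pairs. The trace and Hilbert–Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The symbol $\lesssim$ hides an absolute constant.

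### 2.2 LANCASTER INTERACTION

The signed measure
$$\Delta_LP=\mathbb P_{XYZ}-\mathbb P_{XY}\mathbb P_Z-\mathbb P_{XZ}\mathbb P_Y-\mathbb P_X\mathbb P_{YZ}+2\mathbb P_X\mathbb P_Y\mathbb P_Z$$
has mean embedding $\mu_L=\mathbb Ex_0y_0z_0$. This is estimated by $\hat\mu_L=P_n\tilde x\tilde y\tilde z$. Define
$$\psi_t=x_ty_tz_t-C_{XY}z_t-C_{XZ}y_t-C_{YZ}x_t,$$
$$T_n=n\|\hat\mu_L\|^2,\qquad T_n^\circ=n\|P_n\psi\|^2 .$$

### 2.3 TESTING PROCEDURE

Let $\mathcal H_Z$ be the hypothesis that $Z_0$ is independent of $(X_0,Y_0)$, and define $\mathcal H_X,\mathcal H_Y$ symmetrically. Each implies $\mu_L=0$. RCG test each of the three with the statistic $T_n$, and reject their union $\mathcal H_0$ when all three are rejected.

Under $\mathcal H_Z$ we have $C_{XZ}=C_{YZ}=0$, so $\psi_t=(x_ty_t-C_{XY})z_t$. In that case $T_n^\circ$ is exactly the population centred statistic $n\|\hat\mu^{(Z)}_{L,2}\|^2$ of RCG.

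### 2.4 MAIN RESULTS

The mixing coefficients $\alpha(m)\le\beta(m)$ are recalled in Section 3.1. With the convention $\alpha(0)=1$, put
$$A_n=\sum_{m=0}^n\alpha(m),\qquad r_n=\min_{1\le q\le n}\Big\{\sqrt{A_q/n}+\alpha(q)\Big\}.$$

A *rate* is a positive non-increasing sequence $b(m)$. A *null example* is a stationary process in $\mathbb R^3$ with $X_0,Y_0,Z_0$ mutually independent, with all three kernels equal to $(1-|u-v|)_+$. This kernel is bounded, Lipschitz and characteristic, as RCG require.

**Theorem 1.** *Suppose that $\mu_L=0$. Then, for every $n$,*
$$\mathbb E|T_n-T_n^\circ|^{1/3}\lesssim n^{1/3}r_n .$$
*In particular, if $\alpha(m)=o(m^{-1/2})$ then $T_n-T_n^\circ\to0$ in probability.*

*Conversely, for every rate $b$ that is not $o(m^{-1/2})$, there is a null example with $\beta\le b$ for which this convergence fails.*

The role of the central limit theorem is taken by the following first moment bound, proved in Section A.1. It is in the spirit of the Marcinkiewicz–Zygmund laws of Rio (1995).

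**Lemma 1.** *Let $\xi_t=\xi(S_t)$ be centred, with values in the unit ball of a separable Hilbert space. Then $\mathbb E\|\sum_{t\in I}\xi_t\|^2\lesssim|I|A_{|I|}$ for every finite $I\subset\mathbb Z$, and $\mathbb E\|P_n\xi\|\lesssim r_n$.*

The idea behind Theorem 1 is that $(T_n-T_n^\circ)/n$ is at least cubic in centred sample means. It therefore suffices that these means are $o_P(n^{-1/3})$. The full proof is in Section 6.1, and the converse is in Section 4.1.

We next describe the null distribution. Let
$$\Gamma_n=\operatorname{Cov}\Big(q^{-1/2}\sum_{t=1}^q\psi_t\Big)\quad\text{with }q=\lfloor\sqrt n\rfloor,\qquad s_n=1+\|\Gamma_n\|_2 .$$
Call the process *non-degenerate* if $\liminf_n\|\Gamma_n\|_2>0$. For summable $\alpha$, this says that the long-run covariance of $\psi_t$ is not zero.

Write $Q(\Gamma)$ for the squared norm of a centred Gaussian vector with covariance $\Gamma$. Write $d_L$ and $d_K$ for the Lévy and Kolmogorov distances between the laws of two random variables.

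**Theorem 2.** *Suppose that $\mu_L=0$ and $\alpha(m)=o(m^{-1})$. Then $d_L(T_n/s_n,\,Q(\Gamma_n)/s_n)\to0$. If the process is non-degenerate, then also $d_K(T_n,Q(\Gamma_n))\to0$.*

*Conversely, for every rate $b$ that is not $o(m^{-1})$, there is a non-degenerate null example with $\beta\le b$ and*
$$\limsup_n\ \inf_\Gamma\ d_K(T_n,Q(\Gamma))>0 .$$

*Proof.* See Sections 6.2 and 6.3, and Section 4.2 for the converse. ∎

The operators $\Gamma_n$ need not converge, or even remain bounded.

## 3 THE WILD BOOTSTRAP

### 3.1 TEMPORAL DEPENDENCE

For $m\ge1$, the coefficient $\alpha(m)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(S_t:t\le0)$ and $F\in\sigma(S_t:t\ge m)$. The coefficient $\beta(m)$ is the total variation distance between the joint law of $(S_t)_{t\le0}$ and $(S_t)_{t\ge m}$ and the product of their laws.

We use a dimension-free covariance inequality (Dehling, 1983; Merlevède et al., 1997). Let $U,U'$ take values in the unit ball of a separable Hilbert space. If $U$ is measurable for $\mathcal G=\sigma(S_s:s\le t)$ and $U'$ for $\sigma(S_s:s\ge t+m)$, then
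$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\lesssim\alpha(m).\tag{1}$$
Choosing $U$ to be the direction of $\mathbb E[U'|\mathcal G]-\mathbb EU'$ gives the first bound below. The second follows from the first by conditioning on $\mathcal G$.
$$\mathbb E\big\|\mathbb E[U'|\mathcal G]-\mathbb EU'\big\|\lesssim\alpha(m),\qquad\|\mathbb E(U\otimes U')-\mathbb EU\otimes\mathbb EU'\|_1\lesssim\alpha(m).\tag{2}$$

### 3.2 GAUSSIAN QUADRATIC FORMS

We may write $Q(\Gamma)=\sum_i\lambda_ig_i^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Gamma$ and the $g_i$ are independent standard normals. The Hoffman–Wielandt inequality states that $\sum_i(\lambda_i-\lambda_i')^2\le\|\Gamma-\Gamma'\|_2^2$ (Bhatia and Elsner, 1994). Using the same $g_i$ for two operators therefore gives a coupling with
$$\mathbb E\big(Q(\Gamma)-Q(\Gamma')\big)^2\le\big(\operatorname{tr}(\Gamma-\Gamma')\big)^2+2\|\Gamma-\Gamma'\|_2^2.\tag{3}$$

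A non-zero polynomial $p$ of degree at most two in any number of standard normals satisfies $\mathbb P(|p|\le\delta(\mathbb Ep^2)^{1/2})\lesssim\sqrt\delta$ (Carbery and Wright, 2001). Since $\operatorname{Var}Q(\Gamma)=2\|\Gamma\|_2^2$, passing to the limit gives, for $\Gamma\ne0$,
$$\sup_a\mathbb P\big(|Q(\Gamma)-a|\le\delta\|\Gamma\|_2\big)\lesssim\sqrt\delta.\tag{4}$$

### 3.3 THE BOOTSTRAPPED STATISTIC

We use the autoregressive multipliers of RCG. Thus $(W_t)$ is a centred Gaussian process, independent of the data, with $\mathbb EW_sW_t=\rho^{|s-t|}$. Here $\rho=e^{-1/l_n}$ and $l_n\ge1$ is the bandwidth. Put
$$T_n^*=\frac1n\Big\|\sum_{t=1}^nW_t\hat\psi_t\Big\|^2 .$$
We allow two choices of summands, each with its own null hypothesis.

* For testing $\mathcal H_Z$, take $\hat\psi_t=(\tilde x_t\tilde y_t-\hat C_{XY})\tilde z_t$, and symmetrically for $\mathcal H_X$ and $\mathcal H_Y$. This is the resampling in Algorithm 1 of RCG.
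* For testing $\mu_L=0$, take $\hat\psi_t=\tilde x_t\tilde y_t\tilde z_t-\hat C_{XY}\tilde z_t-\hat C_{XZ}\tilde y_t-\hat C_{YZ}\tilde x_t$.

We write $\mathbb P^*,\mathbb E^*$ for probability and expectation given the data. Distances involving $T_n^*$ refer to its conditional law. The p-value is $p_n=\mathbb P^*(T_n^*\ge T_n)$.

For vectors $u_1,\dots,u_n$ determined by the data, define a seminorm by $|u|_W^2=n^{-1}\mathbb E^*\|\sum_tW_tu_t\|^2$. Since $\sum_{m\ge1}\rho^m\le l_n$, and by Markov's inequality,
$$|u|_W^2\le(1+2l_n)\max_t\|u_t\|^2,\qquad p_n\le|\hat\psi|_W^2/T_n.\tag{5}$$

### 3.4 CONTROL OF TYPE I ERROR

**Theorem 3.** *Suppose that the tested null hypothesis holds, that $\alpha(m)=o(m^{-1})$, and that*
$$l_n\to\infty,\qquad \frac{l_nA_n^2}{n}\to0,\qquad\sum_{l_n<m\le\sqrt n}\alpha(m)\to0.\tag{6}$$
*Then $d_L(T_n^*/s_n,T_n/s_n)\to0$ in probability. If the process is non-degenerate, then $d_K(T_n^*,T_n)\to0$ in probability, and $\mathbb P(p_n\le\kappa)\to\kappa$ for every $\kappa\in(0,1)$.*

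*Proof.* See Section A.2. ∎

Since $A_n=O(\log n)$, the choice $l_n=\sqrt n$ always satisfies (6). If $\alpha$ is summable, then $\alpha(m)=o(m^{-1})$ by monotonicity, and (6) reduces to $l_n\to\infty$ and $l_n=o(n)$.

For non-degenerate processes, the composite test of RCG therefore has asymptotic level at most $\kappa$. The second choice of summands gives asymptotic level exactly $\kappa$ with a single bootstrap.

The law of $T_n^*$ is always of the form $Q(\Gamma)$. The converse in Theorem 2 thus shows that no bandwidth, even a data-dependent one, extends consistency in $d_K$ beyond the rate $o(m^{-1})$. The next result shows that the level can be lost entirely.

**Theorem 4.** *The following hold for both choices of summands.*

*(i) For every rate $b$ that is not $O(m^{-1})$, there is a non-degenerate null example with $\beta\le b$ such that, for every bandwidth sequence $l_n=o(n)$, $p_n\to0$ in probability along a subsequence.*

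*(ii) For every bandwidth sequence with $\liminf_nl_n/\sqrt n=0$, there is a non-degenerate null example with $\beta(m)=o(m^{-1})$ such that $p_n\to0$ in probability along a subsequence.*

*The subsequences are common to the tests of $\mathcal H_X,\mathcal H_Y,\mathcal H_Z$. In both cases, the Type I error of the composite test therefore has upper limit $1$.*

*Proof.* See Sections 4.1 and 4.3. ∎

### 3.5 CONSISTENCY OF THE TESTING PROCEDURE

Power against fixed alternatives requires no mixing rate. Suppose that $\mu_L\ne0$, $\alpha(m)\to0$ and $l_n=o(n)$. Then $r_n\to0$, so Lemma 1 and the expansion in Section 6.1 give $T_n/n\to\|\mu_L\|^2$ in probability. By (5), $p_n=O_P(l_n/n)$, which tends to zero.

## 4 COUNTEREXAMPLES

All the examples come from one construction. Choose integers $1=L_0<L_1<\cdots$ and label distributions $\nu_0,\nu_1,\dots$. Choose weights with $\delta_0=1$, $\delta_1\le1/16$ and $0<\delta_{j+1}\le\delta_j/2$.

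Independently for each $t\in\mathbb Z$ and $j\ge0$, place a *mark of level $j$* at time $t$ with probability $\delta_j/L_j$. The mark carries an independent label with law $\nu_j$, and it *covers* the times $t,\dots,t+L_j-1$. Almost surely each time is covered by finitely many marks, one of which has level $0$. The mark *in force* at time $t$ is the latest one among those of highest level covering $t$. Let $V_t$ be its label. The process $V$ is strictly stationary.

Deleting the marks placed at times $\le0$ makes $(V_t)_{t\ge m}$ independent of the original past. The deletion changes $(V_t)_{t\ge m}$ only if a deleted mark covers $m$. Hence
$$\beta(m)\le2\sum_{j:L_j>m}\delta_j\le4\delta_{j(m)},\qquad j(m)=\min\{j:L_j>m\}.\tag{7}$$
In particular, $\beta\le b$ whenever $\delta_j\le b(L_j)/4$ for all $j\ge1$. The bound remains true if an independent i.i.d. sequence is adjoined to $V$.

Let $V^{(k)}$ be built from the marks of level less than $k$ only. It is stationary and $L_{k-1}$-dependent, and a union bound gives
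$$\mathbb P\big(V_t\ne V_t^{(k)}\text{ for some }1\le t\le n\big)\le2\delta_k(1+n/L_k).\tag{8}$$

For integers $v$, the features $e_v=(1-|v-\cdot|)_+$ are orthonormal. If $X_t$ is a uniform sign, then $x_t=X_t(e_1-e_{-1})/2$. We identify such a feature with the scalar $X_t$. This multiplies all the statistics by the same constant.

### 4.1 RARE EXCURSIONS THAT SHIFT THE MEAN

Take $S_t=V_t\in\{\pm1\}^3$. For $j\ge1$, let $\nu_j$ be the point mass at $(1,1,1)$. Let $p\le1/8$ be the probability that a given time is covered by a mark of positive level, and put $\nu_0=(\mathrm{Unif}-p\nu_1)/(1-p)$.

Then $S_0$ is uniform, so this is a null example, with $\psi_t=X_tY_tZ_t$. Conditioning on the positions of the marks shows that $\Gamma_n\ge(1-p)\operatorname{Var}_{\nu_0}(XYZ)>0$. The example is therefore non-degenerate.

We shall choose the parameters and sample sizes $n=n_k$ so that
$$\delta_{k+1}/\delta_k\to0,\qquad n_k\delta_k^2/L_{k-1}\to\infty.\tag{9}$$
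Let $p'$ and $p''$ be the probabilities of being covered by a mark of level in $\{1,\dots,k-1\}$ and of level at least $k$, respectively. Then $1-p=(1-p')(1-p'')$ and $p''\sim\delta_k$. Under $V^{(k)}$, each of $X,Y,Z,XY,XZ,YZ,XYZ$ has mean
$$p'-(1-p')\frac p{1-p}=-\frac{p''}{1-p''}\sim-\delta_k .$$
The corresponding sample means have variance at most $2L_{k-1}/n=o(\delta_k^2)$, so each equals $-\delta_k(1+o_P(1))$. When the statistics are computed from $V^{(k)}$, the expansion of $\hat\mu_L$ in Section 6.1 gives
$$P_n\psi=-\delta_k(1+o_P(1)),\qquad\hat\mu_L-P_n\psi=-3\delta_k^2(1+o_P(1)),$$
and hence
$$T_n=n\delta_k^2(1+o_P(1)),\qquad T_n-T_n^\circ=6n\delta_k^3(1+o_P(1)).\tag{10}$$

*Proof (converse in Theorem 1).* Choose $c>0$ with $b(m)\ge4cm^{-1/2}$ infinitely often. Take the $L_k$ among these $m$, and put $\delta_k=cL_k^{-1/2}$ and $n_k=\lceil L_k/(4\delta_k)\rceil$. If the $L_k$ grow fast enough, then the conditions on the weights and (9) hold.

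We have $6n_k\delta_k^3\to3c^2/2$, and the probability in (8) is at most $1/2+o(1)$. By (10), the actual process satisfies $\liminf_k\mathbb P(T_{n_k}-T^\circ_{n_k}>c^2)\ge1/2$. ∎

*Proof (Theorem 4(i)).* Since $\limsup_m mb(m)=\infty$, we can choose $L_k$ inductively so that $\delta_k=k^2L_{k-1}/L_k$ is at most $\min\{b(L_k)/4,\ \delta_{k-1}/(16k)\}$. Put $n_k=\lceil L_k/(k\delta_k)\rceil$. Then (9) holds and the probability in (8) tends to zero, so we may compute with $V^{(k)}$.

Uniformly in $t$, we have $\hat\psi_t=\xi_t+O_P(\delta_k)$, where $\xi_t$ is $X_tY_tZ_t$ minus its mean under $V^{(k)}$. Finite dependence gives $\mathbb E|\xi|_W^2\le2L_{k-1}$. By (5) and (9),
$$|\hat\psi|_W^2=O_P(L_{k-1}+l_n\delta_k^2)=o_P(n\delta_k^2).$$
Now (5) and (10) give $p_{n_k}\to0$ in probability. ∎

### 4.2 A POISSON TERM AT THE CRITICAL RATE

*Proof (converse in Theorem 2).* Choose $c\in(0,1]$ with $b(m)\ge4c/m$ infinitely often. Take the $L_j$ among these $m$, with $L_1\ge600$ and $L_{j+1}\ge L_j^2$, and put $\delta_j=c/L_j$. Let $I_1,I_2,\dots$ be disjoint finite sets of positive integers whose sizes $d_j$ satisfy $\sum_{j\ge1}L_jd_j^{-1/2}\le c/200$. Let $\nu_0$ be the point mass at $0$, and let $\nu_j$ be uniform on $I_j\cup(-I_j)$.

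Let the $X_t$ and $Y_t$ be i.i.d. uniform signs independent of $V$, and put $Z_t=X_tY_tV_t$. The law of $V_0$ is symmetric, so this is a null example. By (7), $\beta(m)\le\min\{b(m),4c/m\}$. In particular, $T_n-T_n^\circ\to0$ in probability by Theorem 1.

We have
$$\psi_t=f(V_t)+X_tY_t\,g(V_t),\qquad f(v)=\frac{e_v-e_{-v}}2,\qquad g(v)=\frac{e_v+e_{-v}}2-\mu_Z .$$
The maps $f$ and $g$ take values in orthogonal subspaces, and the terms $X_tY_tg(V_t)$ are uncorrelated. The compression of $\Gamma_n$ to the second subspace is thus the fixed operator $\operatorname{Cov}g(V_0)\ne0$, which proves non-degeneracy. The contribution of that subspace to $T_n^\circ$ has mean
$$\mathbb E\|g(V_0)\|^2\le\mathbb E\big\|\tfrac12(e_{V_0}+e_{-V_0})-e_0\big\|^2\le3\delta_1\le c/200.$$

For each mark $i$ of positive level, let $v_i$ be its label and let $N_i$ be the number of times in $[1,n]$ at which it is in force. The first subspace contributes $n^{-1}\|\sum_iN_if(v_i)\|^2$, where $\|f(v_i)\|^2=1/2$.

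Different levels give orthogonal vectors. Within level $j$, given the positions of the marks, the products $\langle f(v_i),f(v_{i'})\rangle$ with $i<i'$ are centred and uncorrelated, with variance $1/(4d_j)$. Since $\sum N_i^2\le nL_j$ within this level, its off-diagonal contribution has second moment at most $L_j^2/d_j$. Therefore
$$T_n^\circ=\frac1{2n}\sum_iN_i^2+E_n,\qquad\mathbb E|E_n|\le c/100.$$

Take $n=n_k=\lceil L_k^2/c\rceil$ and split the sum by level.

* **Levels above $k$.** The union bound in (8) shows that, with probability tending to one, no such mark meets $[1,n]$.
* **Level $k$.** The number $\Pi_k$ of marks placed in $[1,n]$ converges in law to Poisson$(1)$. The probability that two of them overlap, or that a level-$k$ mark covers $0$ or $n+1$, is $O(1/L_k)$. This level contributes $c\Pi_k/2+o_P(1)$.
* **Levels below $k$.** Replacing $N_i$ by the count $N_i'$ for $V^{(k)}$ changes the contribution by at most $2L_{k-1}\delta_k\to0$ in mean. Write $\sum_iN_i'^2=\sum_{t=1}^n\omega_t$, where $\omega_t$ is the count of the mark in force at $t$ in $V^{(k)}$, or $0$ if that mark has level $0$. The variable $\omega_t$ is at most $L_{k-1}$, and depends only on marks placed within distance $2L_{k-1}$ of $t$. Hence $\operatorname{Var}(P_n\omega)\lesssim L_{k-1}^3/n\to0$.

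For suitable constants $a_k$, it follows that
$$T_{n_k}-a_k=c\Pi_k/2+E_{n_k}+o_P(1).$$
This sequence is tight. The characteristic function $\varphi$ of any subsequential limit satisfies
$$|\varphi(2\pi/c)|\le e^{-2}+\frac{2\pi}{100}<1-\frac{4\pi}{100}\le|\varphi(4\pi/c)|.$$
On the other hand, the characteristic function of $Q(\Gamma)-a_k$ has modulus $\prod_i(1+4\lambda_i^2t^2)^{-1/4}$, which is non-increasing for $t\ge0$. Weak limits inherit this property. Thus $\inf_\Gamma d_K(T_{n_k},Q(\Gamma))$ cannot tend to zero along any subsequence. ∎

### 4.3 SHORT BANDWIDTHS

*Proof (Theorem 4(ii)).* Let every $\nu_j$ be uniform on $\{\pm1\}$. Take $X_t,Y_t$ and $Z_t=X_tY_tV_t$ as in Section 4.2, so that $\psi_t=V_t$.

We introduce the positive levels in stages. At stage $k$, let $w_k=1+\sum\delta_jL_j$, the sum being over the levels of earlier stages. Choose $n_k>n_{k-1}$ and $\lceil k^2w_k\rceil$ consecutive powers of two that are at most $\sqrt{n_k}$ and exceed $16$, $l_{n_k}$ and all earlier lengths. This is possible because $\liminf l_n/\sqrt n=0$. Use these powers as the next lengths $L_j$, with $\delta_j=1/(kL_j)$. By (7), $\beta(m)=o(m^{-1})$.

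For $m\ge1$, the covariance $\mathbb EV_0V_m$ is the probability that the same mark is in force at $0$ and $m$. Given a mark covering both times, the probability that no other mark of positive level covers either is at least $3/4$. Therefore
$$\tfrac34\sum_{j\ge1}\delta_j(1-m/L_j)_+\le\mathbb EV_0V_m\le\sum_{j\ge1}\delta_j(1-m/L_j)_+ .$$
The lower bound gives $\Gamma_n\ge1$ for all $n$. Keeping only the levels of stage $k$, it also gives $\Gamma_{n_k}\gtrsim kw_k$. By Theorem 2, $T_{n_k}/\Gamma_{n_k}$ converges in law to $\chi_1^2$.

At $n=n_k$, the upper bound gives
$$\mathbb E|\psi|_W^2\le1+2\sum_{j\ge1}\delta_j\min(L_j,l_n)\le2w_k+4 .$$
By (5), Lemma 1 and (11) below, $|\hat\psi-\psi|_W^2=O_P(l_nA_n/n)=o_P(1)$ along $n_k$. Hence $p_{n_k}=O_P(1/k)$ by (5). ∎

In this example $T_{n_k}\to\infty$ in probability under the null hypothesis. By Theorem 3, the bootstrap with bandwidth $\sqrt n$ nevertheless has the correct asymptotic level.

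## 5 DISCUSSION AND FUTURE RESEARCH

The two steps in the analysis of the Lancaster test have different thresholds. Between the rates $m^{-1}$ and $m^{-1/2}$, the statistic is still equivalent to a degenerate $V$-statistic, but the bootstrap can reject a true null hypothesis with probability close to one. The cause is a shift in the sample means, produced by excursions too rare to appear in the sample.

Our results concern bounded kernels and strongly mixing processes. They do not cover the unbounded kernels or non-mixing functionals allowed by Diz-Castro et al. (2026). Theorem 3 is proved for the Gaussian multipliers that RCG use in practice, rather than for the full class of Leucht and Neumann (2013). Sharp thresholds in those settings would be of interest. We also make no claim that $l_n=\sqrt n$ is the best finite-sample choice for a rapidly mixing process.

## 6 PROOFS

### 6.1 POPULATION CENTRING

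*Proof (Theorem 1, direct part).* Write $\bar x=P_nx$, and similarly $\bar y,\bar z$. Multiplying out,
$$\hat\mu_L=P_nxyz-(P_nxy)\bar z-(P_nxz)\bar y-(P_nyz)\bar x+2\bar x\bar y\bar z .$$
Consequently
$$\hat\mu_L-P_n\psi=-(P_nxy-C_{XY})\bar z-(P_nxz-C_{XZ})\bar y-(P_nyz-C_{YZ})\bar x+2\bar x\bar y\bar z.$$
Let $D_n$ be the sum of the norms of $\bar x,\bar y,\bar z$, of the three bracketed differences, and of $P_n\psi-\mu_L$. Then $D_n\lesssim1$. By Lemma 1, $\mathbb ED_n\lesssim r_n$ and $\mathbb ED_n^2\lesssim A_n/n$. When $\mu_L=0$,
$$\|\hat\mu_L-P_n\psi\|\lesssim D_n^2,\qquad\|P_n\psi\|\le D_n,\qquad\max_{t\le n}\|\hat\psi_t-\psi_t\|\lesssim D_n.\tag{11}$$
The last bound holds for either choice of summands under its own null hypothesis. It follows from $\tilde x_t=x_t-\bar x$ and $\hat C_{XY}=P_nxy-\bar x\bar y$, together with their analogues.

The first two bounds give $|T_n-T_n^\circ|\lesssim nD_n^3$, which proves the moment inequality. If $\alpha(m)=o(m^{-1/2})$, take $q=\lceil n^{2/3}\rceil$ in the definition of $r_n$. Then $A_q=o(n^{1/3})$ and $\alpha(q)=o(n^{-1/3})$, so $n^{1/3}r_n\to0$. ∎

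### 6.2 STOPPED BLOCK SUMS

In this section, Section 6.3 and Section A.2, we assume that $\mu_L=0$, that $\alpha(m)=o(m^{-1})$ and that $n$ is large. We rescale by a constant so that $\|\psi_t\|\le1$, which affects none of the conclusions. Put
$$q=\lfloor\sqrt n\rfloor,\qquad A=A_n=O(\log n),\qquad\varepsilon=\frac1q\sum_{m=0}^{2q}(m+1)\alpha(m).$$
Then $\varepsilon\to0$ and $\alpha(q)\lesssim\varepsilon q/n$.

Let $\mathcal G_i=\sigma(S_t:t\le iq)$ and $\gamma(m)=\mathbb E\,\psi_0\otimes\psi_m$. Then $\Gamma_n=\sum_m(1-|m|/q)_+\gamma(m)$, and $\|\gamma(m)\|_1\lesssim\alpha(|m|)$ by (2).

**Lemma 2.** *For every interval $J$ of at most $2q$ integers,*
$$\frac1{n^2}\sum_{r,s,t,v\in J}\big|\mathbb E\langle\psi_r,\psi_s\rangle\langle\psi_t,\psi_v\rangle\big|\lesssim\frac qn\Big(\varepsilon+\frac{qA^2}n\Big).$$

*Proof.* Order the four times, and let $m_1,m_2,m_3$ be the successive gaps and $m$ their maximum. If $m=m_1$ or $m=m_3$, apply (1) to the isolated centred vector and the remaining factors. This bounds the expectation by a multiple of $\alpha(m)$.

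If $m=m_2$, the integrand is either a product of two scalars or an inner product of two tensors, one from each side of the middle gap. By (1) and (2), its expectation is at most a multiple of $\alpha(m)+\alpha(m_1)\alpha(m_3)$ in absolute value.

The sum over all quadruples is thus at most a multiple of $q\sum_{m<2q}(m+1)^2\alpha(m)+q^2A^2\lesssim q^3\varepsilon+q^2A^2$. ∎

For $i\ge1$, put
$$u_i=n^{-1/2}\sum_{(i-1)q<t\le iq}\psi_t,\qquad U_i=u_1+\dots+u_i,$$
and set $u_i=U_i=0$ for $i\le0$. Then $\|u_i\|\le1$ and $\mathbb E\|u_i\|^2\lesssim qA/n$. Lemma 2 bounds $\mathbb E\|u_i\|^4$.

**Lemma 3.** *Let $K\ge1$ be an integer. Put $\theta=Kq/n$ and $\eta=\varepsilon+\theta A^2$, and suppose that $\theta A\le1$. Let*
$$\tau=\inf\{i:\|U_i\|>3\},\qquad B=U_{\min(\tau+2,K)}.$$
*Then $B$ is a function of $S_1,\dots,S_{Kq}$ with $\|B\|\le6$, and*
$$\mathbb P(\tau\le K)+\|\mathbb EB\|+\mathbb E\|B\|^4+\|\mathbb E(B\otimes B)-\theta\Gamma_n\|_1\lesssim\theta\eta .$$

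*Proof.* The first two assertions follow from the definition. We have $B=\sum_{i=1}^KI_iu_i$, where $I_i=\mathbf 1\{\tau>i-3\}$ is $\mathcal G_{i-3}$-measurable. On $\{I_i=1\}$ we have $\|U_{i-3}\|\le3$ and $\|U_{i-2}\|\le4$. Because of the delay in stopping, $\mathcal G_{i-3}$ is separated by at least $q$ time steps from $h_i=\|u_{i-1}\|+\|u_i\|$.

*Mean.* By (2), $\|\mathbb EB\|\lesssim K\alpha(q)\lesssim\theta\varepsilon$.

*Fourth moment.* The function $v\mapsto\|v\|^4$ has gradient $4\|v\|^2v$, and its Hessian has norm at most $12\|v\|^2$. Compare the gradient along the segment from $U_{i-1}$ to $U_i$ with its value at $U_{i-2}$. For an absolute constant $C$, this gives
$$\|U_i\|^4-\|U_{i-1}\|^4\le4\|U_{i-2}\|^2\langle U_{i-2},u_i\rangle+C\|U_{i-3}\|^2h_i^2+C(\|u_{i-2}\|+h_i)^4.$$
Multiply by $I_i$ and take expectations. By (1), Lemma 1 and Lemma 2, the three terms on the right are bounded respectively by multiples of
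$$\alpha(q),\qquad\theta A\cdot\frac{qA}n+\alpha(q),\qquad\frac qn\Big(\varepsilon+\frac{qA^2}n\Big).$$
The left sides sum over $i\le K$ to $\mathbb E\|B\|^4$, so $\mathbb E\|B\|^4\lesssim\theta\eta$. If $\tau\le K$ then $\|B\|>1$, so the same bound holds for $\mathbb P(\tau\le K)$.

*Second moment.* Put $R_i=u_i\otimes u_i+u_{i-1}\otimes u_i+u_i\otimes u_{i-1}$. Then
$$B\otimes B=\sum_{i\le K}R_i-\sum_{i\le K}(1-I_i)R_i+\sum_{i\le K}I_i(U_{i-2}\otimes u_i+u_i\otimes U_{i-2}).$$
By (2), the expectation of the last sum has trace norm $\lesssim\theta\varepsilon$. Since $\|R_i\|_1\le h_i^2$, inequality (1) bounds the expected trace norm of the middle sum by a multiple of $\mathbb P(\tau\le K)\theta A+K\alpha(q)\lesssim\theta\eta$.

Finally, $\mathbb ER_1=(q/n)\Gamma_n$, and for $i\ge2$,
$$\mathbb ER_i=\frac qn\sum_{|m|<2q}\min(1,\,2-|m|/q)\,\gamma(m).$$
This differs from $(q/n)\Gamma_n$ by at most a multiple of $\varepsilon q/n$ in trace norm. Summing over $i$ completes the proof. ∎

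### 6.3 GAUSSIAN APPROXIMATION

*Proof (Theorem 2, direct part).* By Theorem 1 we may work with $T_n^\circ$.

*Step 1: reduction to stopped blocks.* Put $N=\lfloor n^{1/20}\rfloor$ and $K=\lfloor n/(qN)\rfloor-1$. With $\theta,\eta$ as in Lemma 3,
$$0\le1-N\theta\le2Nq/n,\qquad\eta\to0,\qquad N^5\alpha(q)\to0 .$$
For $1\le j\le N$, let $B_j$ be the variable $B$ computed after shifting time by $(j-1)(K+1)q$. These variables are identically distributed, and their time blocks are separated by $q$ observations.

With probability $1-O(\eta)$ no block is stopped. In that case $\sum_jB_j$ equals $\sqrt nP_n\psi$ with a fixed set of at most $2Nq$ terms omitted. By Lemma 1, the omitted part has norm $O_P(\sqrt{NqA/n})$ and the full sum has norm $O_P(\sqrt A)$. Hence $T_n^\circ=\|\sum_jB_j\|^2+o_P(1)$.

Put $\zeta_j=B_j-\mathbb EB$ and $\Lambda=\operatorname{Cov}B$. Lemma 3 and the bound $\|\Gamma_n\|_1\lesssim A$ give
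$$\|\zeta_j\|\le12,\qquad N\|\mathbb EB\|+N\mathbb E\|\zeta_1\|^4\lesssim\eta,\qquad\|N\Lambda-\Gamma_n\|_1\to0.\tag{12}$$

Let $v$ be a unit vector. By repeated use of (1), a product of four factors $\langle\zeta_i,v\rangle$ has expectation within a multiple of $\alpha(q)$ of its value for independent blocks. Thus, for $j\le N$,
$$\mathbb E\langle\zeta_1+\dots+\zeta_j,v\rangle^4\lesssim\langle N\Lambda v,v\rangle^2+\eta+N^4\alpha(q)\lesssim s_n^2.\tag{13}$$
Apply this in the direction of $N\mathbb EB$, whose norm tends to zero. We obtain $T_n^\circ=\|\sum_j\zeta_j\|^2+o_P(s_n)$.

*Step 2: moments of the increments.* Let $G_1,\dots,G_N$ be centred Gaussian vectors with covariance $\Lambda$, and let $\zeta'$ be a copy of $\zeta_1$. Take these independent of one another and of the data. Define
$$M_j=\sum_{i<j}\zeta_i+\sum_{i>j}G_i,\qquad\Delta_j(y)=2\langle M_j,y\rangle+\|y\|^2,$$
so that $\|M_j+y\|^2=\|M_j\|^2+\Delta_j(y)$.

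The power $\Delta_j(y)^r$ is the inner product of $(2M_j,1)^{\otimes r}$ with $(y,\|y\|^2)^{\otimes r}$. Apply (1) conditionally on the Gaussian vectors, using $\|M_j\|\le12N+\sum_i\|G_i\|$. For measurable $h$ with $|h|\le1$ and for $1\le r\le4$, this gives
$$\big|\mathbb Eh(M_j)\Delta_j(\zeta_j)^r-\mathbb Eh(M_j)\Delta_j(\zeta')^r\big|\lesssim N^4\alpha(q).\tag{14}$$

Now let $y$ be $\zeta'$ or $G_j$, both of which are independent of $M_j$. We claim that
$$N\mathbb E(\|y\|^4+\|y\|^8)\lesssim\eta,\qquad N\mathbb E\langle M_j,y\rangle^2\lesssim s_n^2,\qquad N\mathbb E\langle M_j,y\rangle^4\lesssim s_n^2\eta.\tag{15}$$
The first bound follows from (12). In the Gaussian case we also use $\mathbb E\|G_j\|^{2r}\lesssim(\mathbb E\|\zeta_1\|^2)^r$ for $r=2,4$.

For the second, $\mathbb E\langle M_j,y\rangle^2$ is the Hilbert–Schmidt inner product of $\Lambda$ with $\mathbb E(M_j\otimes M_j)$. By (2), the latter operator is within a multiple of $N^2\alpha(q)$ of $(N-1)\Lambda$ in trace norm. The bound then follows from $\|N\Lambda\|_2\lesssim s_n$.

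For the third, condition on $y$ and use (13), together with the corresponding bound for the Gaussian part of $M_j$.

By (14) and (15), for each of the choices $y=\zeta_j$ and $y=G_j$,
$$\sum_j\mathbb E\Delta_j(y)^2\lesssim s_n^2,\qquad\sum_j\mathbb E\Delta_j(y)^4=o(s_n^2).$$
The Cauchy–Schwarz inequality gives $\sum_j\mathbb E|\Delta_j(y)|^3=o(s_n^2)$.

*Step 3: replacement.* Fix a bounded function $f$ with three bounded derivatives. For $a\in\mathbb R$, put $F(w)=f(\|w\|^2/s_n-a)$. Then
$$\mathbb EF\Big(\sum_j\zeta_j\Big)-\mathbb EF\Big(\sum_jG_j\Big)=\sum_j\mathbb E\big[F(M_j+\zeta_j)-F(M_j+G_j)\big].$$
With the derivatives evaluated at $\|M_j\|^2/s_n-a$, Taylor's formula reads
$$F(M_j+y)=F(M_j)+f'\,\frac{\Delta_j(y)}{s_n}+f''\,\frac{\Delta_j(y)^2}{2s_n^2}+O\Big(\frac{|\Delta_j(y)|^3}{s_n^3}\Big).$$
By Step 2, the expected remainders sum to $o(1)$. By (14), replacing $\zeta_j$ with $\zeta'$ in the other terms costs $O(N^5\alpha(q))=o(1)$ in total.

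The vectors $\zeta'$ and $G_j$ have the same mean and covariance. The first order terms therefore cancel in expectation, as do the parts $4\langle M_j,y\rangle^2$ of the second order terms. By (15), the remaining terms are bounded by a multiple of
$$s_n^{-2}\sum_j\sum_{y\in\{\zeta',G_j\}}\mathbb E\big(|\langle M_j,y\rangle|\,\|y\|^2+\|y\|^4\big)\lesssim\sqrt\eta .$$

All these bounds are uniform in $a$. Taking $f$ to be a smooth step of arbitrarily small fixed width gives $d_L(T_n^\circ/s_n,Q(N\Lambda)/s_n)\to0$. By (3) and (12), we may replace $N\Lambda$ with $\Gamma_n$.

If the process is non-degenerate, then $s_n/\|\Gamma_n\|_2$ is bounded for large $n$. By (4), the distribution functions of $Q(\Gamma_n)/s_n$ are then uniformly equicontinuous. Convergence in $d_L$ therefore implies convergence in $d_K$. ∎

## A SUPPLEMENTARY MATERIAL

### A.1 SAMPLE MEANS IN HILBERT SPACE

*Proof (Lemma 1).* By (1), $|\mathbb E\langle\xi_s,\xi_t\rangle|\lesssim\alpha(|s-t|)$. Summing over $s,t\in I$ and using the monotonicity of $\alpha$ gives the first bound.

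For the second, fix $q\le n$ and cut $\{1,\dots,n\}$ into consecutive blocks of length $q$, the last possibly shorter. Let $\Xi_i$ be the sum of the $\xi_t$ over block $i$, and let $\mathcal G_i=\sigma(S_t:t\le iq)$.

The vectors $\Xi_i-\mathbb E[\Xi_i|\mathcal G_{i-2}]$ with indices of the same parity are orthogonal in $L^2$. By the first bound, their second moments sum to at most a multiple of $nA_q$. By (2), $\sum_i\mathbb E\|\mathbb E[\Xi_i|\mathcal G_{i-2}]\|\lesssim n\alpha(q)$. Hence
$$\mathbb E\Big\|\sum_{t=1}^n\xi_t\Big\|\lesssim\sqrt{nA_q}+n\alpha(q).$$
Divide by $n$ and minimise over $q$. ∎

### A.2 CONTROL OF TYPE I ERROR

We keep the notation of Section 6.2 and write $l=l_n$. Let
$$\hat\Gamma(u)=\frac1n\sum_{s,t=1}^n\rho^{|s-t|}\,u_s\otimes u_t .$$
Given the data, $T_n^*$ has the law of $Q(\hat\Gamma(\hat\psi))$.

**Lemma 4.** *Under (6), both $\|\hat\Gamma(\psi)-\Gamma_n\|_2$ and $\operatorname{tr}(\hat\Gamma(\psi)-\Gamma_n)$ tend to zero in probability.*

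*Proof.* We prove the two statements together. Let $[u,v]$ stand either for $u\otimes v$, measured in Hilbert–Schmidt norm, or for $\langle u,v\rangle$. Put $J_i=((i-1)q,iq]\cap\{1,\dots,n\}$. Call a pair of times *near* if they lie in equal or adjacent blocks, and *far* otherwise.

*Near pairs.* These contribute $\sum_iH_i$, where $H_i$ is the sum of $n^{-1}\rho^{|s-t|}[\psi_s,\psi_t]$ over $(s,t)\in(J_{i-1}\cup J_i)^2\setminus J_{i-1}^2$. We have $\|H_i\|\le3$, and Lemma 2 gives $\sum_i\mathbb E\|H_i\|^2\lesssim\varepsilon+qA^2/n$.

The variables $H_i-\mathbb E[H_i|\mathcal G_{i-3}]$ are orthogonal within each residue class modulo $3$. Together with (2), this gives
$$\mathbb E\Big\|\sum_i(H_i-\mathbb EH_i)\Big\|\lesssim(\varepsilon+qA^2/n)^{1/2}+\varepsilon\to0 .$$

In the tensor case, the coefficient of $\gamma(m)$ in $\sum_i\mathbb EH_i$ is $\rho^{|m|}(1-|m|/n)$ for $|m|\le q$. It lies in $[0,1]$ for $q<|m|<2q$, and it vanishes otherwise. Therefore
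$$\Big\|\sum_i\mathbb EH_i-\Gamma_n\Big\|_1\lesssim\varepsilon+\frac1l\sum_{m\le l}m\alpha(m)+\sum_{l<m\le q}\alpha(m)\to0 .$$
Taking traces gives the scalar case.

*Far pairs.* By symmetry it suffices to treat $s<t$. These pairs contribute $\sum_i[F_i,v_i]$, where
$$F_i=n^{-1/2}\sum_{1\le s\le(i-2)q}\rho^{(i-2)q-s}\psi_s,\qquad v_i=n^{-1/2}\sum_{t\in J_i}\rho^{t-(i-2)q}\psi_t .$$
We have $\|v_i\|\le1$. By (1), $\mathbb E\|v_i\|^2\lesssim qA/n$ and $\mathbb E\|F_i\|^2\lesssim lA/n$.

We first bound $\max_i\|F_i\|$. Apply Lemma 3 with $K=\lceil l/q\rceil$; by (6), $\eta\to0$. Cover $\{1,\dots,n\}$ with at most $2/\theta$ consecutive windows of length $Kq\ge l$. With probability $1-O(\eta)$ no window is stopped, and then every initial partial sum of $n^{-1/2}\psi_t$ in every window has norm at most $4$.

On this event, summation by parts bounds the contribution of each window to $F_i$ by $8$ times the largest weight used in it. Going backwards in time, these largest weights are at most $1,1,e^{-1},e^{-2},\dots$. Thus $\max_i\|F_i\|\le21$ with probability tending to one.

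It remains to bound the sum of $E_i=[F_i\mathbf 1\{\|F_i\|\le21\},v_i]$. Since $F_i$ is $\mathcal G_{i-2}$-measurable, (2) and (1) give
$$\mathbb E\big\|\mathbb E[E_i|\mathcal G_{i-2}]\big\|\lesssim\alpha(q),\qquad\mathbb E\|E_i\|^2\lesssim\frac{lA}n\cdot\frac{qA}n+\alpha(q).$$
Splitting by parity as in Section A.1 yields $\mathbb E\|\sum_iE_i\|\lesssim(lA^2/n+\varepsilon)^{1/2}+\varepsilon\to0$. ∎

*Proof (Theorem 3).* By (1), $\mathbb E|\psi|_W^2\lesssim A$. By (5) and (11), $\mathbb E|\hat\psi-\psi|_W^2\lesssim lA/n$. Since $\hat\Gamma(u)$ is the conditional covariance of $n^{-1/2}\sum_tW_tu_t$, the Cauchy–Schwarz inequality gives
$$\|\hat\Gamma(\hat\psi)-\hat\Gamma(\psi)\|_1\le2|\psi|_W|\hat\psi-\psi|_W+|\hat\psi-\psi|_W^2=O_P\big(\sqrt{lA^2/n}\big)=o_P(1).$$
Lemma 4 and (3) now show that $d_L(T_n^*/s_n,Q(\Gamma_n)/s_n)\to0$ in probability. Under non-degeneracy, (4) upgrades this to convergence in $d_K$. Theorem 2 and the triangle inequality give both comparisons with $T_n$.

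Under non-degeneracy, the distribution function $\Phi_n$ of $Q(\Gamma_n)$ is continuous for large $n$. The two Kolmogorov approximations show that $p_n=1-\Phi_n(T_n)+o_P(1)$ and that $\Phi_n(T_n)$ converges in law to the uniform distribution on $[0,1]$. Hence $\mathbb P(p_n\le\kappa)\to\kappa$. ∎

### A.3 HSIC AND INTERACTIONS OF HIGHER ORDER

The direct parts of Theorems 1 and 2, and Theorem 3, use the form of the statistic only through (11). They therefore extend to any fixed number $d$ of variables.

Let $\phi_t$ list the tensor products of the uncentred features over all non-empty subsets of the variables, and put $\mu=\mathbb E\phi_0$. Any fixed linear combination of factorisations of the joint law has embedding $\Psi(\mu)$, for a continuous polynomial map $\Psi$. This covers HSIC, its $d$-variable version, and the Lancaster and Streitberg interactions of Liu et al. (2023). Define
$$T_n=n\|\Psi(P_n\phi)\|^2,\qquad\psi_t=D\Psi(\mu)(\phi_t-\mu),\qquad\hat\psi_t=D\Psi(P_n\phi)(\phi_t-P_n\phi).$$
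The first two derivatives of $\Psi$ are bounded on bounded sets. If $\Psi(\mu)=0$, Taylor's formula gives (11), with $\Psi(P_n\phi)$ in place of $\hat\mu_L$ and with $D_n$ a constant multiple of $\|P_n\phi-\mu\|$. The same conclusions follow, with constants depending on $\Psi$.
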